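# Deciding Provenance Equivalence in the Presence of Negation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grädel and Tannen describe the ways in which a first-order sentence can be true in a finite structure by a polynomial with dual indeterminates. Logically equivalent sentences may have different polynomials, so one would like to know when a sentence can be rewritten without changing its provenance. This question is at least as hard as finite satisfiability, and hence undecidable with three variables.

We show that, for relational sentences without equality, finite satisfiability is the only obstacle. From two such sentences we compute an existentially quantified Boolean combination of their subformulae that has a finite model exactly when their provenance differs in some finite structure. Provenance equivalence is therefore decidable for the equality-free guarded, guarded-negation and triguarded fragments. A second argument, which uses a lower-bound method for arithmetic circuits, gives decidability for two-variable logic with equality. For the same fragments we can also decide whether two sentences have equally many proof trees in every finite structure.

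## 1 Introduction

Semiring provenance [14] records how the answer to a query depends on the input facts. Grädel and Tannen [12] extended it to full first-order logic. A fact and its negation receive complementary tokens $p$ and $\bar p$, subject to $p\bar p=0$, and the resulting polynomial lists the proof trees of a sentence. They also observed that familiar transformations, including several prenex rules, change this polynomial. This raises two questions about given sentences $\varphi$ and $\psi$:

1. Do they have the same dual polynomial on every finite universe?
2. Do they have the same number of proof trees in every finite structure?

For unions of conjunctive queries, equivalence under bag and provenance semantics reduces to isomorphism [5, 13]. There are also results for queries with negated atoms, under aggregation [6] and in the dual-indeterminate framework [2]. These do not cover universal quantifiers, which produce nested products of unbounded length. The complementary problem, in which two interpretations are fixed and the sentence varies, is studied in [11].

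Negation puts a limit on what is possible. A sentence $\varphi$ has no finite model if, and only if, it has the same provenance as $\varphi\vee\varphi$. Both questions are therefore undecidable, even with three variables and without equality [4]. They appear to be much harder than satisfiability, since they compare numbers that first-order logic cannot define. We show that, without equality, they nevertheless reduce to satisfiability in a way that respects the standard decidable fragments. With equality, we prove decidability for two variables.

The use of zero bounds and algebraic independence for exponential identities goes back to work on Tarski's high school problem [15, 19, 20]. Our treatment of equality also uses the distinction between kings and other elements from [10], and Kayal's shifted partial derivatives [16] in the trailing-monomial form due to Forbes [7].

### 1.1 Provenance Equivalence

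Vocabularies are finite and relational, structures are finite and non-empty, and formulae are in negation normal form. An interpretation $\pi$ maps the literals over a universe into a commutative semiring. The value $\pi[\![\varphi]\!]$ is obtained by reading $\vee,\exists$ as sums and $\wedge,\forall$ as products. Equalities and inequalities have value $0$ or $1$.

Each relation symbol is declared either *tracked* or *untracked*. For a structure $\mathfrak A$, let $\pi_{\mathfrak A}$ map false literals to $0$, true untracked literals to $1$, and true tracked literals to distinct indeterminates, called tokens. We call $\pi_{\mathfrak A}[\![\varphi]\!]$ the *provenance of $\varphi$ in $\mathfrak A$*. We write $\varphi\equiv\psi$, and speak of *provenance equivalence*, if the two sentences have the same provenance in every structure.

Our results hold for every choice of tracked symbols. If nothing is tracked, we obtain question 2. If everything is tracked, we obtain question 1, as the next proposition shows in the terminology of [12].

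**Proposition 1.** *If all symbols are tracked, the following are equivalent.*

- *$\varphi\equiv\psi$.*
- *The sentences have the same dual polynomial under every model-compatible interpretation.*
- *They have the same value under every model-defining interpretation in every commutative semiring.*

**Proof.** Let $\pi_A$ give each literal over $A$ its own token in $\mathbb N[X,\bar X]$. We obtain $\pi_{\mathfrak A}$ by setting the tokens of false literals to $0$. Every monomial without complementary tokens survives this for some $\mathfrak A$. Thus $\varphi\equiv\psi$ holds exactly when the sentences agree under all $\pi_A$. Every model-compatible or model-defining interpretation is a homomorphic image of some $\pi_A$, and homomorphisms commute with evaluation. Conversely, $\pi_A$ is model-compatible and $\pi_{\mathfrak A}$ is model-defining. ∎

For example, $\forall x(Px\vee Qx)\wedge\forall x\neg Px\equiv\forall xQx\wedge\forall x\neg Px$, an equivalence that depends on $p\bar p=0$. In contrast, the tautologies
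$$\forall x(Px\vee Px\vee\neg Px)\qquad\text{and}\qquad\forall x(Px\vee\neg Px\vee\neg Px)$$
have the same provenance in $\mathfrak A$ exactly when $P$ holds of half the elements. So agreement in a given structure is not a first-order property.

### 1.2 Results

The coincidence in the last example disappears when an element is duplicated. A *blow-up* of $\mathfrak A$ replaces each element by a positive number of copies. A tuple of copies belongs to a relation if the original tuple does. An *instance* of a formula is obtained by substituting variables for its free variables.

**Theorem 2.** *Given sentences $\varphi,\psi$ without equality, one can compute a sentence $\delta=\exists\bar x\,\vartheta$, where $\vartheta$ is a Boolean combination of instances of subformulae of $\varphi$ and $\psi$, such that for every $\mathfrak A$*
$$\mathfrak A\models\delta\iff\varphi\text{ and }\psi\text{ have different provenance in some blow-up of }\mathfrak A.$$
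*In particular, $\varphi\equiv\psi$ if, and only if, $\delta$ has no finite model.*

**Corollary 3.** *Provenance equivalence is decidable for the equality-free sentences of each of the guarded, guarded-negation and triguarded fragments. This remains true relative to the finite models of a given equality-free sentence of the same fragment.*

**Theorem 4.** *There is a computable function $f$ such that two-variable sentences $\varphi\not\equiv\psi$, possibly with equality, have different provenance in a structure with at most $f(|\varphi|+|\psi|)$ elements. Hence provenance equivalence is decidable for two-variable logic with equality.*

Section 2 supplies the algebra. Theorem 2 and Corollary 3 are proved in Section 3, and Theorem 4 in Sections 4 and 5.

## 2 Multiplicities as Real Variables

If an element $b$ has $w_b$ copies, then $w_b$ appears as a coefficient in sums and as an exponent in products. We shall treat the $w_b$ as real variables.

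### 2.1 Intermezzo: Two Facts about Exponentials

**Fact 5** (Khovanskii [17]; see also [8]). *There is a computable function $Z$ with the following property. Let $F$ be defined on an open interval by an expression of size $s$ in one variable, real constants, $+,\cdot,\exp$ and $\log$, where the arguments of logarithms are positive throughout. Then $F$ vanishes identically or has fewer than $Z(s)$ zeros.*

Now let $F$ be such a function of several variables on a product of open intervals. By induction on the number of variables, if $F\ne0$ then $F$ is non-zero somewhere on every grid with $Z(s)$ points on each axis.

**Fact 6** (Ax [1]). *Let $y_1,\dots,y_n$ be germs of real analytic functions at a point of $\mathbb R^N$, linearly independent over $\mathbb Q$ modulo constants. The transcendence degree of $\mathbb R(y_1,\dots,y_n,\exp y_1,\dots,\exp y_n)$ over $\mathbb R$ is at least $n$ plus the generic rank of the Jacobian of $(y_1,\dots,y_n)$.*

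### 2.2 Independence of Products

Fix a point of $\mathbb R^N$, with coordinate functions $w=(w_b)$. Let $\mathcal R$ be the least ring of germs at this point that contains $\mathbb R$ and all $w_b$, and contains $f^{w_b}$ and $f^q$, for $q\in\mathbb Q$, whenever it contains a positive germ $f$. Put
$$\Lambda=\{\log f: f\in\mathcal R,\ f>0\},\qquad \Lambda_+=\sum_b w_b\Lambda .$$
Then $\Lambda$ is a $\mathbb Q[w]$-module. For a monomial $m$, let $\mathfrak a_m\subseteq\mathbb Q[w]$ be the ideal generated by the monomials that do not divide $m$.

**Proposition 7.**

*(a) If $\lambda_1,\dots,\lambda_n\in\Lambda_+$ are linearly independent over $\mathbb Q$, then the $w_b$ and the $\exp\lambda_i$ are algebraically independent over $\mathbb R$. In particular, distinct members of $\exp\Lambda_+$ are linearly independent over $\mathbb R[w]$.*

*(b) For $\lambda\in\Lambda$, we have $m\lambda\in\mathfrak a_m\Lambda$ if, and only if, $\lambda\in\Lambda_+$.*

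**Proof.** Each assertion involves finitely many positive germs of $\mathcal R$. Include them in a finite list in which each germ is obtained by ring operations from constants, the $w_b$, and powers of earlier germs. We go through the list and select some of its members $p_1,p_2,\dots$. After $s$ selections, write
$$\ell_i=\log p_i,\qquad M=\mathbb R[w]+\sum_{i\le s}\mathbb Q[w]\ell_i,\qquad M_+=\sum_bw_bM .$$
We maintain three properties:

- The $\ell_i$ are algebraically independent over $\mathbb R(w)$.
- The $p_i$ are algebraic over $\mathbb R(w,\exp M_+)$.
- The logarithms of all germs treated so far lie in $M$.

By the third property, the next germ $f$ is algebraic over $\mathbb R(w,\exp M_+)$. If $\log f\in M$, we pass over it. Otherwise we put $p_{s+1}=f$.

In that case take a $\mathbb Q$-basis $\mu_1,\dots,\mu_k$ of a subspace of the current $M_+$ that contains all $w_b$ and is large enough to make $p_1,\dots,p_{s+1}$ algebraic over $\mathbb R(w,\exp\mu)$. The germs $\ell_1,\dots,\ell_{s+1},\mu_1,\dots,\mu_k$ are linearly independent over $\mathbb Q$ modulo constants, and their Jacobian has rank $N$. By Fact 6, the field $\mathbb R(\ell,\mu,p,\exp\mu)$ has transcendence degree at least $s+1+k+N$. It is algebraic over $\mathbb R(w,\ell,\exp\mu)$, which has exactly that many generators. These generators are therefore algebraically independent, and the three properties persist.

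At the end of the list, repeat this count without a new selection, using a basis $\mu$ that extends $\lambda_1,\dots,\lambda_n$. This proves the first statement of (a). The second follows because finitely many distinct members of $\exp\Lambda_+$ are distinct Laurent monomials in a basis of the group they generate.

The final $M$ is a free $\mathbb Q[w]$-module. If $\lambda\in M$ and $m\lambda\in\mathfrak a_mM$, then each coordinate of $\lambda$ has constant term zero, so $\lambda\in M_+$. The other direction of (b) follows from $mw_b\in\mathfrak a_m$. ∎

## 3 First-Order Logic without Equality

Fix equality-free sentences $\varphi,\psi$. Given $\mathfrak A$, replace its tokens by positive reals that are algebraically independent over $\mathbb Q$. Define functions $\chi^{\mathfrak A}$ of $w\in(0,\infty)^A$ by the usual rules for literals, $\vee$ and $\wedge$, and by
$$(\exists y\,\chi)^{\mathfrak A}=\sum_bw_b\,\chi(b)^{\mathfrak A},\qquad(\forall y\,\chi)^{\mathfrak A}=\prod_b\big(\chi(b)^{\mathfrak A}\big)^{w_b}.$$
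False formulae have value $0$ and true formulae have positive analytic values. We identify these with their germs at $(1,\dots,1)$. The value of a true universal formula lies in $\exp\Lambda_+$.

An *expression* is a possibly empty conjunction of instances of subformulae of $\varphi,\psi$. It is *universal* if all its conjuncts begin with $\forall$. Its *rank* is its quantifier rank. A formula is *simple* if it is built by $\wedge,\vee,\exists$ from such instances, their negations, equalities and inequalities. A simple formula can thus make a case distinction on the equalities between finitely many variables and on the truth of finitely many instances.

**Proposition 8.** *For expressions $\alpha(\bar x),\alpha'(\bar x)$ one can compute a simple formula $\mathrm{Diff}(\alpha,\alpha')$ that holds of $\bar a$ in $\mathfrak A$ exactly when $\alpha(\bar a)^{\mathfrak A}\ne\alpha'(\bar a)^{\mathfrak A}$ as functions.*

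The proof is by induction on the maximum rank $r$. Section 3.1 reduces it to the comparison of true universal expressions of rank at most $r$. For $r=0$ these are empty, hence equal. For $r>0$, Section 3.2 reduces their comparison to expressions of rank less than $r$.

### 3.1 Comparing Sums

Use distributivity outside the universal quantifiers to expand $\alpha$ into a finite list of clauses $\exists\bar y(\gamma\wedge U)$. Here $\gamma$ is a conjunction of literals and $U$ is a universal expression. Repeated clauses are kept.

A *summand* $\sigma$ consists of a clause and an assignment $\bar y\mapsto(b_1,\dots,b_k)$ that makes $\gamma\wedge U$ true. Its *label* is the product of $w_{b_1}\cdots w_{b_k}$ with the tokens of $\gamma$. Its universal part is denoted $U_\sigma$. Then
$$\alpha^{\mathfrak A}=\sum_\sigma\mathrm{label}(\sigma)\cdot U_\sigma^{\mathfrak A}.$$
By Proposition 7(a) and the independence of the tokens, this function determines the multiset of pairs $(\mathrm{label}(\sigma),U_\sigma^{\mathfrak A})$.

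Hence $\alpha^{\mathfrak A}\ne\alpha'^{\mathfrak A}$ holds exactly when one of the expressions has a summand $\sigma$ with the following property: every bijection between the summands of $\alpha$ and those of $\alpha'$ that carry the label of $\sigma$ matches two summands whose universal parts have different values.

The assignments of all these summands are rearrangements of the assignment of $\sigma$. After existentially quantifying that assignment, we can list them by a case distinction. There are finitely many bijections, so the condition is simple once inequality of true universal expressions is simple.

We record a consequence. A *fraction* is a pair $h=(\alpha,\alpha')$ of true expressions with parameters, and $\mathrm{val}(h)=\log(\alpha^{\mathfrak A}/\alpha'^{\mathfrak A})$.

**Lemma 9.** *Let $\sigma$ be any summand of $\alpha$. Then $\mathrm{val}(h)\in\Lambda_+$ if, and only if, $\alpha'$ has a summand $\sigma'$ with the same label such that*
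$$(\alpha\wedge U_{\sigma'})^{\mathfrak A}=(\alpha'\wedge U_\sigma)^{\mathfrak A}.\tag{1}$$

**Proof.** Equation (1) says that $\mathrm{val}(h)=\mathrm{val}(U_\sigma,U_{\sigma'})$, which lies in $\Lambda_+$. Conversely, let $\alpha^{\mathfrak A}=g\,\alpha'^{\mathfrak A}$ with $g\in\exp\Lambda_+$. Comparing the multisets on the two sides gives a summand $\sigma'$ with the label of $\sigma$ and with $U_\sigma^{\mathfrak A}=gU_{\sigma'}^{\mathfrak A}$. ∎

### 3.2 Comparing Products

Products cannot be compared factor by factor: $\forall x\forall y\,Exy$ and $\forall x\forall y\,Eyx$ are equal but have different factors. We compare them one exponent monomial at a time.

For a universal expression $U=\bigwedge_i\forall y\,\chi_i$, write $U\langle b\rangle=\bigwedge_i\chi_i(b)$. Let $U_1,U_1'$ be true universal expressions of rank at most $r$, and let $\lambda=\mathrm{val}(U_1,U'_1)$.

A *run* on a monomial $m$ processes the divisors $n\ne1$ of $m$ in order of increasing degree. At $n$ it forms the fraction
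$$h_n=\Big(\bigwedge_{w_b\mid n}U_{n/w_b}\langle b\rangle,\ \bigwedge_{w_b\mid n}U'_{n/w_b}\langle b\rangle\Big)$$
and chooses a summand $\sigma$ of its first component. If some $\sigma'$ is as in Lemma 9, the run chooses one and puts $(U_n,U_n')=(U_\sigma,U_{\sigma'})$. Otherwise it *fails* at $n$. For $\deg n\le r$, the fraction $h_n$ has rank at most $r-\deg n$.

**Lemma 10.** *Either all runs on $m$ fail or none does. Moreover, $\lambda\ne0$ if, and only if, the runs fail on some $m$ of degree at most $r$.*

**Proof.** A successful step at $n'$ gives
$$\mathrm{val}(h_{n'})=\sum_bw_b\,\mathrm{val}\big(U_{n'}\langle b\rangle,U'_{n'}\langle b\rangle\big),\tag{2}$$
and for $n'=1$ the right side is $\lambda$. Suppose that a run reaches $n$. Apply (2) degree by degree, discarding monomials that do not divide $n$. This gives
$$\lambda-n\cdot\mathrm{val}(h_n)\in\mathfrak a_n\Lambda .$$
By Lemma 9 and Proposition 7(b), the run fails at $n$ exactly when $\lambda\notin\mathfrak a_n\Lambda$. This does not depend on the choices, and it implies $\lambda\ne0$.

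If no run on a monomial of degree at most $r$ fails, we can process all these monomials together. Then (2) gives $\lambda=\sum_{\deg n=r}n\cdot\mathrm{val}(h_n)$. In degree $r$ the expressions $U_n,U'_n$ are empty, so $\lambda=0$. ∎

It remains to express failure by a simple formula. Existentially quantify at most $r$ elements that describe $m$, and distinguish their equality types. Failure at or after a given step is expressed by:

> There is a summand $\sigma$ such that, for every $\sigma'$ with the same label, either (1) is false or the run continued with $(U_\sigma,U_{\sigma'})$ fails later.

After the last step, "fails later" is false. By Lemma 10 and backward induction on the steps, this is correct whenever the previous choices were legal.

As in Section 3.1, "for every $\sigma'$" is a finite conjunction after a case distinction. The negation of (1) is expressed by $\mathrm{Diff}$ at rank less than $r$, and it occurs positively. The resulting formula is therefore simple. This proves Proposition 8. ∎

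### 3.3 From Provenance to Satisfiability

**Proof of Theorem 2.** Let $\delta_0=\mathrm{Diff}(\varphi,\psi)$. If the provenance differs in $\mathfrak B$, then $\varphi^{\mathfrak B}$ and $\psi^{\mathfrak B}$ differ at $(1,\dots,1)$, so $\mathfrak B\models\delta_0$.

Conversely, if $\mathfrak B\models\delta_0$, then by Fact 5 the functions differ at a vector $w$ of positive integers. Their values there are specializations of the provenance in the blow-up with $w_b$ copies of each $b$. So the provenance differs in that blow-up.

Write $\delta_0$ as a disjunction of sentences $\exists\bar x(\text{“}\bar x\text{ are distinct”}\wedge\vartheta_i)$, with each $\vartheta_i$ a Boolean combination of instances. Put $\delta=\exists\bar x\bigvee_i\vartheta_i$. Blow-ups preserve the truth of equality-free formulae, so $\mathfrak A\models\delta$ exactly when some blow-up of $\mathfrak A$ satisfies $\delta_0$. Since a blow-up of a blow-up is again a blow-up, the theorem follows. ∎

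**Proof of Corollary 3.** The models of an equality-free sentence $\theta$ are closed under blow-ups. Thus $\varphi$ and $\psi$ agree on them exactly when $\theta\wedge\delta$ has no finite model.

Each instance in $\delta$ is logically equivalent to a formula of the fragment or to the negation of one. Guard the prefix $\exists\bar x$ and the negations in $\vartheta$ by an atom $G\bar x$, where $G$ is a new symbol. This puts $\delta$ into the fragment and preserves the finite satisfiability of $\theta\wedge\delta$. Finite satisfiability is decidable for the three fragments by [9], [3] and [18], respectively. ∎

## 4 A Cutoff for Sums and Products

Equality introduces division. With $d(x)=\exists y\,Exy$, the formula
$$\forall y\,\big(y=x\vee(y\ne x\wedge d(y))\big)$$
has value $\big(\prod_yd(y)\big)/d(x)$ whenever $d(x)\neq0$. Summing over $x$ produces unboundedly many denominators, and the labels of Section 3 no longer separate the summands. We therefore need another way to confine a difference to boundedly many elements.

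Let $C$ be a finite set. We use two families of real variables, $(u_b)_{b\in C}$ for sums and $(v_b)_{b\in C}$ for products. *Terms* are built from atoms $c(z_1,\dots,z_j)$, where $c:C^j\to\mathbb R$ is any array and each $z_i$ is an index variable or an element of $C$. The operations are $+$, $\cdot$, powers $t^q$ with $q\in\mathbb Q$, and
$$\Sigma_y\,t=\sum_bu_b\,t(b),\qquad \Pi_y\,t=\prod_bt(b)^{v_b}.$$
The *size* of a term is its number of nodes, regardless of the arrays and exponents. A term is *admissible* if:

- the arguments of powers and of $\Pi$ are positive at $u=v=0$ under every assignment; and
- the argument of each power has at most one free index variable.

A closed admissible term defines a germ at the origin, and Section 2.2 applies with $w=(u,v)$. For $I\subseteq C$, the restriction $t|_I$ sets $u_b=v_b=0$ for $b\notin I$. Equivalently, all sums and products range over $I$. Identities persist under restriction.

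**Theorem 11.** *If a closed admissible term $t$ has a non-zero germ, then $t|_I\ne0$ for a set $I$ whose cardinality is bounded by a computable function of the size of $t$.*

### 4.1 Terms without $\Pi$

Fix a monomial order. The *trailing monomial* $\mathrm{tm}(f)$ of a non-zero power series is its least monomial. It is multiplicative, and a vector space of series of finite dimension $H$ has exactly $H$ trailing monomials. For a set $J$ of indices, write $u_J$ for the product of the corresponding variables and $\partial_J$ for the mixed derivative. If $u_J$ divides $\mathrm{tm}(f)$, then $\mathrm{tm}(\partial_Jf)=\mathrm{tm}(f)/u_J$.

Fix $s,N\ge1$ and consider sets of germs $\mathcal C_0\subseteq\dots\subseteq\mathcal C_s$. Let $V_j(\ell)$ be the real span of the products of at most $\ell$ members of $\mathcal C_j$. Assume that $\mathcal C_0=\{u_1,\dots,u_N\}$, and that $\mathcal C_{j+1}$ adds at most $N$ pairs $P^q,P^{-1}$, where $q\in\mathbb Q$, $P\in V_j(s)$ and $P(0)>0$.

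**Lemma 12.** *For $j\le s$ and rational $\eta\in(0,1]$, there is a rational $\varepsilon\in(0,1]$, computable from $j,s,\eta$ alone, such that the trailing monomial of every non-zero $f\in V_j(\varepsilon N)$ contains at most $\eta N$ variables.*

**Proof.** Put $c=2s+1$ and $d=s(s+2)$. Then $|\mathcal C_j|\le cN$. The formula $\partial_iP^q=qP^qP^{-1}\partial_iP$ shows inductively that the first derivatives of members of $\mathcal C_j$ lie in $V_j(j(s+2))$. Hence $\partial_iV_j(\ell)\subseteq V_j(\ell+d)$, and $\partial_iP\in V_j(d)$ for each $P$ used to form $\mathcal C_{j+1}$.

For $j=0$ take $\varepsilon=\eta$. To pass from $j$ to $j+1$, let $\varepsilon_0$ work for $j$ and $\eta/2$. Put
$$L=\big(3(1+c/\varepsilon_0)\big)^{d+1},\qquad\kappa=\eta/(32L),$$
and choose $\varepsilon\le\kappa/2$ with $(9/\varepsilon)^\varepsilon\le2^{\kappa/2}$. If $\varepsilon N<1$, then $f$ is constant. Otherwise put $m=\lfloor\varepsilon N\rfloor$ and $k=\lfloor\kappa N\rfloor$, so that $1\le m\le\kappa N/2\le k$. Suppose that $f\in V_{j+1}(m)$ has more than $\eta N$ variables in its trailing monomial.

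Write $f$ as a sum of terms $hg$, where $g\in V_j(m)$ and $h$ is a product of at most $m$ new powers. The number of possible $h$ is at most
$$\binom{2N+m}{m}\le(9/\varepsilon)^{\varepsilon N}\le2^k.$$
A derivative either acts on $g$, or lowers one exponent in $h$ by $1$ and contributes a factor from $V_j(d)$. After $k$ derivatives there are at most $\binom{k+m}{m}\le4^k$ possible exponent vectors for each $h$. Consequently there is a set $\mathcal H$ of at most $8^k$ germs such that, with $D=k(d+1)$,
$$\partial_Jf\in\sum_{h\in\mathcal H}h\,V_j(D)\qquad\text{whenever }|J|=k.\tag{3}$$

Let $H(\ell)=\dim V_j(\ell)$, and let $\ell\le\varepsilon_0N$. Choose a basis of $V_j(\ell)$ with distinct trailing monomials. For each basis element $g$, more than $\eta N/2$ variables occur in $\mathrm{tm}(f)$ but not in $\mathrm{tm}(g)$. For every set $J$ of $k$ such variables,
$$\mathrm{tm}(g\,\partial_Jf)=\mathrm{tm}(f)\,\mathrm{tm}(g)/u_J .$$
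Since $\mathrm{tm}(g)$ and $u_J$ are coprime, this monomial determines both $g$ and $J$. The germs $g\,\partial_Jf$ are therefore linearly independent. Together with (3) this yields
$$H(\ell)\Big(\frac{\eta N}{2k}\Big)^k\le8^kH(\ell+D),\qquad\text{and so}\qquad H(\ell+D)\ge(2L)^kH(\ell).$$
Let $n$ be least with $nD>\varepsilon_0N$. Iteration gives $H(nD)\ge(2L)^{kn}$. On the other hand,
$$H(nD)\le\binom{cN+nD}{nD}\le\big(3(1+c/\varepsilon_0)\big)^{nD}=L^{kn},$$
a contradiction. ∎

This proves Theorem 11 for a term $t$ of size $s$ without $\Pi$. Choose a minimal $I$ with $t|_I\ne0$, and suppose $N=|I|\ge1$. By minimality, every monomial of $t|_I$ contains all $N$ variables. Each power subterm has at most $N$ instances over $I$, because it has at most one free variable. Adding these instances in subterm order gives sets $\mathcal C_j$ as above, with $t|_I\in V_s(s)$. Lemma 12 with $\eta=1/2$ now forces $N<s/\varepsilon$.

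### 4.2 Terms with $\Pi$

For $\lambda=(\lambda_1,\dots,\lambda_n)\in\Lambda_+^n$, let $Y(\lambda)\subseteq\mathbb R^n$ be the solution space of all $\mathbb Q$-linear relations among the $\lambda_i$.

**Lemma 13.** *Let $\Psi(u,z)$ be a germ at $u=0$, $z=(1,\dots,1)$, built from constants and variables by $+$, $\cdot$ and rational powers of positive germs. Then $\Psi(u,\exp\lambda)=0$ if, and only if, $\Psi(u,\exp y)=0$ for all small $u$ and all small $y\in Y(\lambda)$.*

**Proof.** One direction holds because $\lambda$ takes values in $Y(\lambda)$. For the other, express the $\lambda_i$ in a $\mathbb Q$-basis of their span and substitute the corresponding products of powers into $\Psi$. This reduces the claim to linearly independent $\lambda_i$. If $\Psi\ne0$, it satisfies a polynomial equation over $\mathbb R[u,z]$ whose constant coefficient $c_0(u,z)$ is non-zero. Then $\Psi(u,\exp\lambda)=0$ gives $c_0(u,\exp\lambda)=0$, contrary to Proposition 7(a). ∎

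Every closed admissible term has the form $\Psi(u,\exp\lambda)$, where the $\exp\lambda_i$ are the instances of its maximal $\Pi$-subterms. Call a $\Pi$-subterm *outer* if it lies inside no other $\Sigma$ or $\Pi$.

**Lemma 14.** *Let $h$ be a positive closed admissible term, or a restriction of one. Then $\log h\in\Lambda_+$ if, and only if, $\log h$ is a $\mathbb Q$-linear combination of the logarithms of the outer $\Pi$-subterms of $h$.*

**Proof.** Such a combination lies in $\Lambda_+$. Conversely, let $h=\Psi(u,\exp\lambda)=\exp\lambda_0$ with $\lambda_0\in\Lambda_+$. Lemma 13, applied to $\Psi(u,z)-z_0$, lets us vary $u$ independently of the exponentials. Thus $h=\Psi(0,\exp\lambda)$. In this expression all sums outside the $\Pi$-subterms vanish, so $h$ is algebraic over the field generated by $\mathbb R$ and the outer $\Pi$-subterms. Now apply Proposition 7(a). ∎

**Proof of Theorem 11.** We use induction on the nesting depth $r$ of $\Pi$. The case $r=0$ is Section 4.1. "Bounded" means computably bounded in the total size of the terms under discussion.

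Call $I$ *faithful* for positive closed terms $h_1,\dots,h_n$ if every $\mathbb Q$-linear relation among the $\log h_i|_I$ also holds without restriction. Supersets of faithful sets are faithful. Suppose that each non-zero term $\prod_ih_i^{q_i}-1$ has a non-zero restriction of bounded size. Then there is a bounded faithful set. Indeed, adding a witness against a false relation lowers the dimension of the space of relations, so at most $n$ additions are needed. By induction, bounded faithful sets exist for admissible terms of depth less than $r$.

*Step 1: closed $\Pi$-terms of depth at most $r$ have bounded faithful sets.* A $\mathbb Q$-linear combination of their logarithms has the form $\lambda=\log\Pi_yh$, where $h$ is admissible, of bounded size and of depth less than $r$. Suppose $\lambda\ne0$. For $j=1,2,\dots$ we construct closed terms $h_m$, of bounded size and depth at most $r-j$, with
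$$\lambda=\sum_{\deg m=j}m\log h_m.\tag{4}$$
Here $m$ ranges over monomials in $v$. Start with $h_{v_b}=h(b)$.

If every $\log h_m$ in (4) lies in $\Lambda_+$, then Lemma 14 gives $h_m=\Pi_yg_m$, where $g_m$ is a product of rational powers of the bodies of the outer $\Pi$-subterms of $h_m$. We continue with
$$h_{m'}=\prod_{v_b\mid m'}g_{m'/v_b}(b),$$
which has at most $j+1$ factors. At $j=r$, membership in $\Lambda_+$ would force $\log h_m=0$. Since $\lambda\neq0$, we reach some $j\le r$ and some $m$ with $\log h_m\notin\Lambda_+$.

Choose a bounded $I$ that contains the indices of $m$ and is faithful for $h_m$ together with its outer $\Pi$-subterms. By Lemma 14, $\log h_m|_I$ does not belong to the module $\Lambda_+$ formed over $I$. Restrict (4) to $I$. All its other monomials lie in $\mathfrak a_m$, so Proposition 7(b) gives $\lambda|_I\ne0$.

*Step 2: arbitrary terms of depth $r$.* Let $t=\Psi(u,\exp\lambda)\ne0$. Choose a small $y\in Y(\lambda)$ for which $\Psi(u,\exp y)$ is a non-zero germ in $u$. With $y$ fixed, this is an admissible term without $\Pi$, since each maximal $\Pi$-subterm has become an array. By Section 4.1 it remains non-zero when $u$ is supported on some bounded set $B$.

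After this restriction, $\Psi$ depends only on those instances whose free variables take values in $B$. There are boundedly many of them. By Step 1, choose a bounded $I\supseteq B$ that is faithful for these instances. Then $Y(\lambda)$ and $Y(\lambda|_I)$ have the same projection onto their coordinates. If $t|_I$ were zero, Lemma 13 would make $\Psi(u,\exp y)$ vanish for all small $u$ supported on $B$ and all small $y\in Y(\lambda)$. By analyticity this contradicts the choice of $B$. ∎

## 5 Two Variables with Equality

We now prove Theorem 4. Suppose that $\varphi,\psi$ use only the variables $x,y$ and have different provenance in $\mathfrak A$. Replace the tokens by positive integers for which the two values differ. In this section, "bounded" means computably bounded in $|\varphi|+|\psi|$.

We embed $\mathfrak A$ into an analytic family of structures, apply Theorem 11, and then return to a finite structure.

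### 5.1 A Family of Structures

Let $\Phi$ consist of the subformulae of $\varphi,\psi$ and all atoms in $x,y$ over their vocabulary. The *1-type* of $a$ records the truth of the members of $\Phi$ at $x=y=a$. The *2-type* of a pair $(a,b)$ of distinct elements records their truth under all four assignments into $\{a,b\}$.

A *king* is the only element of its 1-type. Let $C$ be the set of all other elements. If $C$ is empty then $\mathfrak A$ is already bounded, so assume it is not. The *profile* of $a\in C$ consists of its 1-type and its 2-types with the kings. Let $B\subseteq C$ contain two elements of each profile, or the single element if there is only one. Both $B$ and the set of kings are bounded.

For $a,b\in C$, possibly equal, let $T_{ab}$ be the set of 2-types realized in $\mathfrak A$ by pairs having the 1-types of $a$ and $b$. This set is non-empty. Let $\rho\ge2$ be a computable bound on the number of 2-types. For $0\le\varepsilon<1/\rho$, define probability distributions $\kappa_{ab}$ on 2-types as follows.

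- If $a\ne b$ and one of them is a king, all mass is on the actual type of $(a,b)$.
- If $a\ne b$ lie in $C$, each member of $T_{ab}$ other than the actual type has mass $\varepsilon$. The actual type has the remaining mass.
- If $a\in C$, choose $t\in T_{aa}$ depending only on the 1-type of $a$. Then $\kappa_{aa}$ is the average of the point masses at $t$ and at its converse.

For a king $a$ put $\kappa_{aa}=0$.

Let $B\subseteq I\subseteq C$ and $\varepsilon=1/Q$, with $Q>\rho$ odd. For $a\in I$, let $n_a$ be a positive odd multiple of $Q$. Form a structure $\mathfrak B$ from the kings and the copies $(a,i)$, where $a\in I$ and $i\in\mathbb Z/n_a$.

Copies inherit their 1-types and their 2-types with kings. For $a\ne b$, let the type of $((a,i),(b,j))$ depend on $j-i$ modulo $Q$, with $Q\kappa_{ab}(t)$ residues assigned to the type $t$. Between copies of $a$, use the chosen type when $j-i\in\{1,\dots,(n_a-1)/2\}$, and its converse otherwise. Facts involving three or more distinct elements are false.

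Literals on one element keep their values, as do literals on a pair that comes from $a\ne b$ and has the actual type of $(a,b)$. All other true literals have value $1$.

The assigned types are the true types in $\mathfrak B$, by induction on $\Phi$. Every assigned 2-type occurs in $\mathfrak A$ with the same 1-types, so it contradicts no quantified formula in those 1-types. Conversely, suppose that $a$ is a king or lies in $I$, and has type $t$ with $a'\ne a$ in $\mathfrak A$. If $a'$ is a king, this connection is retained. Otherwise $B\setminus\{a\}$ contains an element $b$ with the profile of $a'$, and $\kappa_{ab}(t)>0$. So all required witnesses are present.

### 5.2 The Values as Analytic Functions

All copies of $a$ have the same values. Write $\chi(a)$ for the value when $x=y$ is a copy of $a$. Write $\chi(a,t,b)$ for the value on distinct copies of $a,b$ with type $t$. Kings count as their own single copy. Literals and Boolean connectives are evaluated as usual, and a quantified formula depends only on the element assigned to the other variable. The quantifier rules are
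$$(\exists y\,\chi)(a)=\chi(a)+\sum_{b,t}(u_b-1_{a=b})\,\kappa_{ab}(t)\,\chi(a,t,b),\tag{5}$$
$$(\forall y\,\chi)(a)=\chi(a)\cdot\prod_{b,t}\chi(a,t,b)^{(v_b-1_{a=b})\,\kappa_{ab}(t)},\tag{6}$$
and symmetrically for $x$. Here $b$ ranges over $I$ and the kings, and $t$ over the types with $\kappa_{ab}(t)>0$. We have $u_b=v_b=n_b$ for $b\in I$, and $u_b=v_b=1$ for kings. False formulae have value $0$.

Now regard $u_b,v_b$, for $b\in I$, as independent real variables. Fix $a_0\in B$ and put
$$F_I=\varphi(a_0)-\psi(a_0).$$
If $\varepsilon>0$ and all $u_b\ge1$, true formulae have positive values, whatever $v$ is. For $I=C$ this also holds at $\varepsilon=0$.

When $I=C$, $\varepsilon=0$ and all $u_b=v_b=1$, the rules compute the original values in $\mathfrak A$. By continuity we can fix a rational $\varepsilon>0$ with $F_C\ne0$.

To delete elements we must let some $u_b$ tend to $0$, and then (5) has negative coefficients. Large weights on $B$ compensate for this.

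**Lemma 15.** *Let $I=C$, $v_b=0$ on $C$, $u_b=W$ on $B$, and $u_b\in[0,1]$ on $C\setminus B$. For all sufficiently large $W$, all true formulae have positive values.*

**Proof.** We prove simultaneously that replacing $a$ or $b$ by an element of the same profile changes a true value $\chi(a)$ or $\chi(a,t,b)$ by at most a constant factor, independent of $W$ and $u$. This is clear for literals and is preserved by Boolean connectives.

In (6), only $\chi(a)$, the factors for kings and the factors with $b=a$ remain. Their types and exponents depend only on the profile of $a$, so the claim is preserved.

In (5), consider a type $t$ and an element $b\in C$ with $\kappa_{ab}(t)>0$. There is $b'\in B$ with the profile of $b$ and with $\kappa_{ab'}(t)>0$. Indeed, if $b\in B$ take $b'=b$. Otherwise the profile has two representatives in $B$, and we take one different from $a$.

The coefficient for $b'$ is of order $W$, whereas coefficients for $C\setminus B$ have absolute value at most $1$. By induction, the contributions of $C\setminus B$ are negligible for large $W$. Up to constant factors, (5) is thus the sum of $\chi(a)$, the terms for kings, and $W$ times one term for each available pair of a type and a profile. For $a\in C$, the available pairs depend only on the profile of $a$. This proves both claims. ∎

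Fix such a $W$, and let $o$ be the point with $u_b=W$ on $B$, $u_b=0$ on $C\setminus B$, and $v=0$. Lemma 15 gives a path from $o$ to the region $u\ge1$ along which all true values are positive. Hence $F_C$ continues analytically to $o$, and its germ there is non-zero. The same continuation applies to every $F_I$ with $I\supseteq B$, which is obtained from $F_C$ by setting $u_b=v_b=0$ on $C\setminus I$.

### 5.3 A Small Counterexample

After moving $o$ to the origin, $F_C$ is an admissible term over $C$ of bounded size. To see this, write out the boundedly many kings, 2-types and contributions of the shift $W$ explicitly. Literal values, truth values and the coefficients $\kappa_{xy}(t)$ are arrays.

In (6), $\kappa_{xy}(t)$ takes only boundedly many positive values $q$. For each $t$ and $q$, use the factor
$$\Big(\Pi_y\big(c(x,y)\,\chi(x,t,y)+1-c(x,y)\big)\Big)^q,$$
where the $0/1$-array $c$ indicates that $\kappa_{xy}(t)=q$ and that $\forall y\,\chi$ is true at $x$. The correction for $b=a$ is the $(-q)$-th power of the same body at $y=x$. Finally, multiply by the truth value of $\forall y\,\chi$. Every power has at most the free variable $x$, and Lemma 15 supplies positivity.

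By Theorem 11 there is a bounded $I$, which we may enlarge to contain $B$, such that $F_I$ has a non-zero germ at $o$. By analytic continuation, $F_I$ is not identically zero on the region $u,v>1$.

Now treat $\varepsilon$ and the tokens over $I$ and the kings as variables too. Then $F_I$ is an expression of bounded size, of the kind in Fact 5, on a product of open intervals. It is therefore non-zero at a point where the tokens are bounded positive integers, $\varepsilon=1/Q$ for a bounded odd $Q>\rho$, and
$$u_a=Q(2k_a+1),\qquad v_a=Q(2l_a+1)$$
for bounded natural numbers $k_a,l_a$. At this point all coefficients in (5) and all exponents in (6) are positive integers. So $F_I(u,v)$ is a bounded non-zero integer.

It remains to make $u$ and $v$ equal. Choose a bounded prime $p>|F_I(u,v)|$. By the Chinese remainder theorem there are $0\le m_a<p(p-1)$ with
$$m_a\equiv k_a\pmod p,\qquad m_a\equiv l_a\pmod{p-1}.$$
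Put $n_a=Q(2m_a+1)$. The coefficients in (5) are integer polynomials in the $k_a$, and the exponents in (6) are integer polynomials in the $l_a$. Replacing both by the $m_a$ preserves the coefficients modulo $p$ and the exponents modulo $p-1$. The exponents remain positive, so Fermat's little theorem gives, by induction on formulae,
$$F_I(n,n)\equiv F_I(u,v)\not\equiv0\pmod p .$$
Thus $\varphi$ and $\psi$ have different values in the bounded structure $\mathfrak B$ of Section 5.1. Its annotation is a specialization of $\pi_{\mathfrak B}$, so their provenance differs there too. Comparing the provenance in all structures up to this bound decides equivalence. This proves Theorem 4. ∎

## 6 Conclusions

Without equality, the existence of a difference in provenance, or in the number of proof trees, is a finite satisfiability problem built from the subformulae of the given sentences. With equality, two-variable logic remains decidable and three-variable logic does not, as in the classical theory.

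We have not determined the exact complexity, and our bound for two variables is very large. We also leave open the guarded fragment with equality. There, denominators can have several free variables, while Lemma 12 relies on having only linearly many of them. An extension of Theorem 11 to powers with arbitrarily many free variables would be a natural next step.
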